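\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An elementary proof of the excess risk bounds for multitask learning
under a trace norm constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maurer and Pontil proved two dimension-free excess risk bounds for multitask
learning with trace norm regularization. Their argument uses two operator
concentration theorems, both derived from Lieb's concavity theorem. We obtain
the two bounds, with smaller constants, from a single inequality for a random
operator of rank one. That inequality is proved by multiplying out the
exponential series and estimating scalar moments. The proof needs neither
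Lieb's theorem, nor the Golden--Thompson inequality, nor any matrix
concentration result.
\end{abstract}

\section{Introduction}

When many related prediction problems each come with only a few examples, it
can pay to solve them jointly. One way to couple linear predictors is to
constrain the trace norm of the matrix of their weight vectors. Maurer and
Pontil \cite{MP} quantified the benefit: as the number of tasks grows, the
excess risk comes to be governed by the largest eigenvalue of the input
covariance, whatever the dimension. The purpose of this paper is to give a
short and elementary proof of their theorem.

The setting is that of \cite{MP}. Let $H$ be a separable real Hilbert space
and let $\mu_1,\dots,\mu_T$ be distributions of pairs
$(X,Y)\in H\times\mathbb{R}$ with $\|X\|\le 1$. The loss
$\ell:\mathbb{R}^2\to[0,1]$ is $L$-Lipschitz in its first argument. We observe
a sample $\mathbf{\bar Z}$ of independent pairs $(X_i^t,Y_i^t)\sim\mu_t$, where
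$1\le i\le n$ and $1\le t\le T$. Weight vectors $w_1,\dots,w_T\in H$ define a
map $W:H\to\mathbb{R}^T$ by $(Wx)_t=\langle w_t,x\rangle$. Its empirical risk
and its risk are
\[
\hat R(W)=\frac1{nT}\sum_{t,i}\ell\left(\langle w_t,X_i^t\rangle,Y_i^t\right)
\quad\text{and}\quad R(W)=\E\hat R(W).
\]
Write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_\infty$ for the operator
norm. Given $B>0$, let $\hat W$ and $W^*$ minimize $\hat R$ and $R$,
respectively, over
\[
\mathcal W=\left\{W:\|W\|_1\le B\sqrt T\right\}.
\]
The empirical and the true covariance operator are defined by
\[
\hat Cv=\frac1{nT}\sum_{t,i}\langle v,X_i^t\rangle X_i^t
\quad\text{and}\quad C=\E\hat C .
\]

\begin{theorem}\label{main}
Let $0<\delta<1$.

(i) With probability at least $1-\delta$,
\[
R(\hat W)-R(W^*)\le 2LB\left(\sqrt{\frac{\|C\|_\infty}{n}}
+\sqrt{\frac{3(\ln T+1)}{nT}}\right)+\sqrt{\frac{2\ln(1/\delta)}{nT}} .
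\]

(ii) With probability at least $1-\delta$,
\[
R(\hat W)-R(W^*)\le 2LB\left(\sqrt{\frac{\|\hat C\|_\infty}{n}}
+\sqrt{\frac{2\ln(nT)}{nT}}\right)+\sqrt{\frac{8\ln(1/\delta)}{nT}} .
\]
\end{theorem}

\noindent Remarks:
\begin{enumerate}
\item This implies Theorem 1 of \cite{MP} term by term. There, part (i) has
$25(\ln(nT)+1)$ in place of $3(\ln T+1)$ and $\ln(2/\delta)$ in place of
$\ln(1/\delta)$. Part (ii) has $\ln(nT)+1$ in place of $\ln(nT)$ and
$\ln(3/\delta)$ in place of $\ln(1/\delta)$. The leading terms are the same.

\item The proof also applies to unequal sample sizes, with the weighted trace
norm of \cite{MP}. The confidence term then involves the harmonic mean of the
sample sizes; see the end of Section \ref{sec:proof}.
\end{enumerate}

As in \cite{MP}, Rademacher averages reduce the problem to the expected norm
of a sum of $T$ independent operators of rank at most one. Lemma \ref{step}
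shows that the expected trace of the exponential cannot decrease when one
summand is replaced by a suitable multiple of its mean. After $T$ replacements
no randomness is left, and we can read off a bound on the norm (Theorem
\ref{norm}). Used unconditionally, this bound gives (i). Used conditionally on
the sample, it gives (ii).

\section{Earlier work}

The closest predecessors of \cite{MP} are discussed there. The bound of
\cite{Maurer} approaches its limit at the slower rate $T^{-1/4}$, and that of
\cite{KST} has a factor $\sqrt{\ln\min\{T,\dim H\}}$ in the leading term.

The proof in \cite{MP} starts from Tropp's subadditivity of matrix cumulant
generating functions \cite{Tropp12}, a consequence of Lieb's concavity
theorem. Together with the operator monotonicity of the logarithm, this yields
a tail bound for sums of nonnegative operators with subexponential moments.
The moment condition is checked by counting index sequences, and the tail is
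integrated to obtain (ii). Since this tail bound depends on the dimension,
part (i) requires a second concentration theorem, adapted from Oliveira
\cite{Oliveira}, which compares $\hat C$ with $C$. We keep the reduction to a
random operator and replace all of these steps by Section \ref{sec:sums}. In
particular, $\|\hat C\|_\infty$ is never compared with $\|C\|_\infty$.

Several ideas below are borrowed. Controlling a norm by the trace of an
exponential is the method of Ahlswede and Winter \cite{AW}. Oliveira
\cite[Lemma 2]{Oliveira} replaces random summands in the exponent by
deterministic ones, one at a time, using the Golden--Thompson inequality, and
Tropp \cite{Tropp12} does so using Lieb's theorem. Subtracting the identity
from the exponential to remove the dimension comes from the work on intrinsic
dimension \cite{HKZ,Minsker}, in the form given in
\cite[Chapter 7]{Tropp15}. Those results also rest on Lieb's theorem. An
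elementary norm bound for general independent sums is given in \cite{Tropp16},
but applied to the map $D$ of Section \ref{sec:proof} it puts a logarithmic
factor on the leading term.

Lemma \ref{step} could be deduced from Lieb's theorem and the moment estimate
of \cite{MP}. Our contribution is its direct proof, and its use for both parts
of Theorem \ref{main}. The first half of that proof plays the role of the
Golden--Thompson inequality. It is easy here because the trace of a product
splits into scalars at every factor of rank one.

\section{Notation and Tools}\label{sec:tools}

For $v\in H$ let $Q_v$ be the operator $Q_vx=\langle x,v\rangle v$. We write
$A^\top$ for the adjoint of $A$, and $A\succeq0$ if $A$ is self-adjoint and
nonnegative. The variables $\sigma_i$ and $\sigma_i^t$ are uniform on
$\{-1,1\}$ and independent of each other and of everything else. The symbol
$\E_\sigma$ denotes the average over these signs only.

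We quote four textbook facts. They are needed only for the reduction in
Section \ref{sec:proof}, and they underlie the same reduction in \cite{MP}.
Let $Z_1,\dots,Z_N$ be independent random variables.

\begin{itemize}
\item \emph{Bounded differences} \cite{McD}. If changing $Z_j$ alone changes
$F=F(Z_1,\dots,Z_N)$ by at most $b_j$, then with probability at least
$1-\delta$ we have $F\le\E F+\big(\tfrac12\ln(1/\delta)\sum_jb_j^2\big)^{1/2}$.

\item \emph{Symmetrization} \cite{BM,LT}. For a separable class of tuples
$f=(f_1,\dots,f_N)$ of uniformly bounded measurable functions,
\[
\E\sup_f\sum_j\big(\E f_j(Z_j)-f_j(Z_j)\big)\le2\,\E\sup_f\sum_j\sigma_jf_j(Z_j).
\]

\item \emph{Contraction} \cite{LT,MZ}. If $U\subset\mathbb{R}^N$ is bounded and
the $\phi_j:\mathbb{R}\to\mathbb{R}$ are $L$-Lipschitz, then
$\E\sup_{u\in U}\sum_j\sigma_j\phi_j(u_j)\le L\,\E\sup_{u\in U}\sum_j\sigma_ju_j$.

\item \emph{Duality} \cite{Bhatia}. For bounded linear $W,D:H\to\mathbb{R}^T$
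we have $\tr(W^\top D)\le\|W\|_1\|D\|_\infty$.
\end{itemize}

We also use two classical scalar inequalities, due to Khintchine and to
Chebyshev, and include their proofs.

\begin{lemma}\label{scalar}
(i) Let $V=\sum_i\sigma_ix_i$ with fixed $x_1,\dots,x_n\in H$. For $k\ge1$ and
$u_1,\dots,u_k\in H$,
\[
\E\prod_{s=1}^k\langle V,u_s\rangle^2\le2^{k-1}k!\prod_{s=1}^k\E\langle V,u_s\rangle^2 .
\]
(ii) Let $\lambda_j,p_j\ge0$ be finitely many numbers with $\sum_jp_j\le1$, and
put $m_a=\sum_jp_j\lambda_j^a$, where $0^0=1$. Then $m_am_b\le m_{a+b}$ for all
integers $a,b\ge0$.
\end{lemma}

\begin{proof}
(i) By H\"older's inequality it suffices to treat $u_1=\dots=u_k=u$. In the
expansion of $\E(\sum_i\sigma_i\langle x_i,u\rangle)^{2k}$ only the monomials
with all exponents even survive, and none of them decreases when the signs are
replaced by independent standard normal variables. So the moment is at most
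$1\cdot3\cdots(2k-1)\,(\E\langle V,u\rangle^2)^k$, and
$\prod_{s=2}^k(2s-1)\le\prod_{s=2}^k2s=2^{k-1}k!$.

(ii) We have $m_0\le1$ and
$2(m_0m_{a+b}-m_am_b)=\sum_{i,j}p_ip_j(\lambda_i^a-\lambda_j^a)(\lambda_i^b-\lambda_j^b)\ge0$.
\end{proof}

\section{Sums of random operators}\label{sec:sums}

We consider random vectors of the form
\begin{equation}\label{V}
V=\frac1{\sqrt n}\sum_{i=1}^n\sigma_iX_i,\qquad\|X_i\|\le1 .
\end{equation}
The vectors $X_i\in H$ may be constant, or random and independent of the signs.

\begin{lemma}\label{step}
Suppose that $\dim H<\infty$ and that $V$ has the form (\ref{V}). Let $c>0$ and
$\theta=c/(1+2c)$. Then for every fixed $A\succeq0$
\[
\E\tr e^{A+\theta Q_V}\le\tr e^{A+c\,\E Q_V}.
\]
\end{lemma}

\begin{proof}
Take an orthonormal basis with $Ae_j=\lambda_je_j$. Condition on the $X_i$, and
put $p_j=\E_\sigma\langle V,e_j\rangle^2$ and $m_a=\sum_jp_j\lambda_j^a$. Note
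that $\sum_jp_j=\frac1n\sum_i\|X_i\|^2\le1$.

Multiply out the powers in the exponential series of $A+\theta Q_V$. There are
$\binom{k+l}{k}$ words with $k$ letters $Q_V$ and $l$ letters $A$, each with
coefficient $\theta^k/(k+l)!$. If $k\ge1$, a cyclic rotation brings such a word
into the form $Q_VA^{a_1}\cdots Q_VA^{a_k}$ with $a_s\ge0$ and
$a_1+\dots+a_k=l$. Its trace is therefore
\[
\prod_{s=1}^k\langle A^{a_s}V,V\rangle
=\prod_{s=1}^k\sum_j\lambda_j^{a_s}\langle V,e_j\rangle^2 .
\]
Expand the last product and apply Lemma \ref{scalar} (i) to each term. This
bounds the $\E_\sigma$-expectation of the trace by
$2^{k-1}k!\,m_{a_1}\cdots m_{a_k}$, which is at most $2^{k-1}k!\,m_l$ by Lemma
\ref{scalar} (ii). All terms are nonnegative, so we may sum over the words in
any order. Since $\sum_{k\ge1}2^{k-1}\theta^k=\theta/(1-2\theta)=c$, we get
\[
\E_\sigma\tr e^{A+\theta Q_V}
\le\tr e^A+\sum_{k\ge1}2^{k-1}\theta^k\sum_{l\ge0}\frac{m_l}{l!}
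=\sum_je^{\lambda_j}(1+cp_j).
\]
Now average over the $X_i$. The operator $M=A+c\,\E Q_V$ has diagonal entries
$\langle Me_j,e_j\rangle=\lambda_j+c\,\E p_j$, so $1+x\le e^x$ gives
\[
\E\tr e^{A+\theta Q_V}\le\sum_je^{\langle Me_j,e_j\rangle}
\le\sum_j\langle e^Me_j,e_j\rangle=\tr e^M .
\]
The second inequality, known as Peierls' inequality, is the scalar Jensen
inequality for the expansion of $e_j$ in an eigenbasis of $M$.
\end{proof}

In the next statement $H$ may have infinite dimension.

\begin{theorem}\label{norm}
Let $V_1,\dots,V_T$ be independent random vectors, each of the form (\ref{V})
for some $n$, and let $S=\sum_tQ_{V_t}$. If $\nu\ge0$ and $r\ge1$ satisfy
$\|\E S\|_\infty\le\nu$ and $\tr\E S\le r\nu$, then
\[
\sqrt{\E\|S\|_\infty}\le\sqrt\nu+\sqrt{2\ln r}.
\]
\end{theorem}

\begin{proof}
We may assume $\nu>0$, since otherwise $S=0$ almost surely. We may also assume
$\dim H<\infty$. Indeed, if $P_d$ projects onto the first $d$ vectors of an
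orthonormal basis, then the $P_dV_t$ satisfy the same hypotheses, and
$\|P_dSP_d\|_\infty$ increases to $\|S\|_\infty$.

Let $c>0$ and $\theta=c/(1+2c)$. For $t=T,\dots,1$ apply Lemma \ref{step} to
$V_t$, conditionally on $V_1,\dots,V_{t-1}$, with
$A=\theta\sum_{s<t}Q_{V_s}+c\sum_{s>t}\E Q_{V_s}\succeq0$. Chaining these $T$
inequalities gives $\E\tr e^{\theta S}\le\tr e^{c\,\E S}$. Hence
\[
e^{\theta\,\E\|S\|_\infty}-1\le\E\tr\left(e^{\theta S}-I\right)
\le\tr\left(e^{c\,\E S}-I\right)\le r\left(e^{c\nu}-1\right).
\]
The first step uses Jensen's inequality and $S\succeq0$. The last step applies
the chord bound $e^{cx}-1\le(x/\nu)(e^{c\nu}-1)$, valid for $0\le x\le\nu$, to
the eigenvalues of $\E S$. As $r\ge1$, it follows that
$e^{\theta\,\E\|S\|_\infty}\le re^{c\nu}$, that is,
\[
\E\|S\|_\infty\le\left(2+\frac1c\right)(c\nu+\ln r)=\nu+2\ln r+2c\nu+\frac{\ln r}c .
\]
The infimum of the right side over $c>0$ is $(\sqrt\nu+\sqrt{2\ln r})^2$.
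\end{proof}

\section{Proof of Theorem \protect\ref{main}}\label{sec:proof}

Define two functions of the sample $\mathbf{\bar Z}$ by
\begin{align*}
\Phi&=\sup_{W\in\mathcal W}\left(R(W)-\hat R(W)\right)+\hat R(W^*)-R(W^*),\\
\mathcal R&=\frac2{nT}\,\E_\sigma\sup_{W\in\mathcal W}\sum_{t,i}\sigma_i^t\,
\ell\left(\langle w_t,X_i^t\rangle,Y_i^t\right).
\end{align*}
The excess risk is at most $\Phi$, because $\hat R(\hat W)\le\hat R(W^*)$.
Symmetrization gives $\E\Phi\le\E\mathcal R$. Changing one example changes each
of $\Phi$ and $\mathcal R$ by at most $2/(nT)$. By the bounded differences
inequality, applied to $\Phi$ and to $\Phi-\mathcal R$, each of the bounds
\begin{equation}\label{dev}
\Phi\le\E\mathcal R+\sqrt{\frac{2\ln(1/\delta)}{nT}},\qquad
\Phi\le\mathcal R+\sqrt{\frac{8\ln(1/\delta)}{nT}}
\end{equation}
holds with probability at least $1-\delta$.

Let $V_t=n^{-1/2}\sum_i\sigma_i^tX_i^t$, define $D:H\to\mathbb{R}^T$ by
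$(Dx)_t=\langle V_t,x\rangle$, and put $S=D^\top D=\sum_tQ_{V_t}$. Then
$\sum_t\langle w_t,V_t\rangle=\tr(W^\top D)$ and
$\|D\|_\infty^2=\|S\|_\infty$. Contraction, duality and Jensen's inequality
give
\begin{equation}\label{rad}
\mathcal R\le\frac{2L}{T\sqrt n}\,\E_\sigma\sup_{W\in\mathcal W}\tr(W^\top D)
\le\frac{2LB}{\sqrt{nT}}\sqrt{\E_\sigma\|S\|_\infty}.
\end{equation}

(i) The operator $\E S=TC$ has trace at most $T$, so Theorem \ref{norm} applies
with $\nu=T\|C\|_\infty+1$ and $r=T$. Taking expectations in (\ref{rad}) and
using Jensen's inequality,
\[
\E\mathcal R\le\frac{2LB}{\sqrt{nT}}\sqrt{\E\|S\|_\infty}
\le\frac{2LB}{\sqrt{nT}}\left(\sqrt{T\|C\|_\infty}+1+\sqrt{2\ln T}\right).
\]
By Cauchy--Schwarz, $1+\sqrt{2\ln T}\le\sqrt{3(\ln T+1)}$. The first bound in
(\ref{dev}) now gives (i).

(ii) Fix the sample. The operator $\E_\sigma S=T\hat C$ has rank at most $nT$,
so Theorem \ref{norm} applies with $\nu=T\|\hat C\|_\infty$ and $r=nT$. By
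(\ref{rad}),
\[
\mathcal R\le\frac{2LB}{\sqrt{nT}}\left(\sqrt{T\|\hat C\|_\infty}+\sqrt{2\ln(nT)}\right).
\]
The second bound in (\ref{dev}) now gives (ii), and Theorem \ref{main} is
proved.\ \rule{0.5em}{0.5em}

\bigskip\noindent\textbf{Unequal sample sizes.} Suppose that task $t$ has $n_t$
examples, each given weight $1/(Tn_t)$ in $\hat R$, $\hat C$ and $\mathcal R$.
Let $\bar n$ be the arithmetic and $\tilde n$ the harmonic mean of the $n_t$.
Following \cite{MP}, impose the trace norm constraint on the vectors $s_tw_t$,
where $s_t=\sqrt{\bar n/n_t}$. With $V_t=n_t^{-1/2}\sum_i\sigma_i^tX_i^t$ we have
\[
\frac1{n_t}\sum_i\sigma_i^t\langle w_t,X_i^t\rangle
=\frac1{\sqrt{\bar n}}\langle s_tw_t,V_t\rangle ,
\]
so the bounds on $\mathcal R$ and $\E\mathcal R$ hold with $\bar n$ for $n$. An
example of task $t$ changes $\Phi$ and $\mathcal R$ by at most $2/(Tn_t)$, so
(\ref{dev}) holds with $\tilde n$ for $n$. Thus Theorem \ref{main} holds with
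$\tilde n$ in the confidence terms and $\bar n$ elsewhere.

Remark 7 in the December 2012 version of \cite{MP} has $\bar n$ in the
confidence terms too, but this fails in general. Take $T=2$, $H=\mathbb{R}$,
$\ell(a,y)=\min\{1,|a-y|/2\}$, $n_1=m$, $\bar n=m^2$ and $B=\sqrt{m/2}$, so that
$w_1$ ranges over $[-1,1]$. In the first task let $X=1$, and let $Y$ be $1$
with probability $3/4$ and $-1$ otherwise. In the second let $X=Y=0$. With
probability $4^{-m}$ all labels of the first task are $-1$, and the excess risk
is then $1/4$. For $\delta=5^{-m}$, however, the bounds with $\bar n$ throughout
are $O(\sqrt{\ln m/m})$.

\end{document}
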